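# One Trajectory Suffices: Generic Identifiability of Governing Equations with k Terms Each

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact sparse regression discovers governing equations by finding the sparsest model that fits a trajectory. We ask whether that model is the true one. The standard criterion requires the whole feature library to be linearly independent along the trajectory, which a conservation law can make impossible. We remove this requirement. Suppose each equation of a fully observed analytic system has $k$ terms. Then, for almost all coefficients and initial states, no other system with at most $k$ terms per equation fits the trajectory. This holds for every choice of supports, and it extends to constants that enter nonlinearly. For almost all sample times, $k+1$ exact state–derivative samples suffice, as do $k+2$ exact states, and neither count can be lowered. For a finite library and state errors at most $\sigma$ on a short window of length $T$, optimal $k$-sparse ridge regression with a small ridge parameter recovers the support when $\sigma\le cT^{k+1}$. When $\sigma\ge CT^{k+1}$, the data need not determine the support. One extra term in a single equation can destroy uniqueness, so we also give a criterion for unequal sparsities.

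## 1 Introduction

We study the identification of a differential equation $\dot x=f(x)$, $x\in\mathbb R^d$, from one trajectory. In the SINDy framework [2], the columns of a matrix $X$ hold $p$ candidate functions evaluated on the data, and $y$ holds one coordinate of $\dot x$. One then solves

$$\min_\beta\ \|y-X\beta\|_2^2+\lambda_2\|\beta\|_2^2\quad\text{subject to}\quad\|\beta\|_0\le k. \tag{1}$$

Bertsimas and Gurnee [3] solve Problem (1) by mixed-integer programming. Liu, Rosen, Zhong and Rudin [1] give a faster exact solver, OKRidge, and report that it does especially well on short trajectories. These solvers certify that the answer is optimal for Problem (1). They do not show that the optimum is the governing equation.

The available theory settles this when the entire library is linearly independent along the trajectory [4, 5, 9], a property that can be derived from chaos [6, 7]. The largest dynamical benchmark in [1] lies outside this theory. Its noiseless design has 462 columns and nullity at least 84, for all coefficients and all trajectories (Section 4.1). The usual genericity argument of compressed sensing does not apply either. It varies the coefficients while the design stays fixed, whereas here the coefficients generate the design.

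We turn this dependence into a tool. If each equation has $k$ generic constants, then the first $k$ time derivatives of the trajectory can be varied freely. Each equation is therefore probed by the others as if by external inputs. Our contributions are:

(1) We prove that any analytic system with $k$ irredundant constants in each equation is identified by one trajectory, among countably many candidate forms with at most $k$ constants per equation. This holds for almost all constants and initial states, with no assumption on chaos or conservation laws.

(2) For such systems we determine how many exact observations are needed at generic times: $k+1$ with derivatives and $k+2$ without.

(3) For finite libraries and bounded noise on short windows, we show that Problem (1) attains the optimal noise tolerance, of order $T^{k+1}$. Without sparsity the tolerance is at most of order $T^p$.

We also treat unequal sparsities under a Lie rank condition, and we give counterexamples that show why restrictions are needed.

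## 2 Preliminary: Templates and Trajectories

Earlier work is reviewed in Appendix A. Throughout, $\Omega\subseteq\mathbb R^d$ is open and connected, "analytic" means real-analytic, and "almost every" (a.e.) refers to Lebesgue measure.

A **template of size $\kappa$** is an analytic function $G:\Omega\times A\to\mathbb R$, where $A\subseteq\mathbb R^\kappa$ is open and connected. A template of size $0$ is a single function. A template is **irredundant** if, for some $\alpha\in A$, the $\kappa$ functions $\partial G/\partial\alpha_a(\cdot,\alpha)$ are linearly independent on $\Omega$.

A **library** is a finite or countable set of analytic functions $\varphi_1,\varphi_2,\dots$ that are linearly independent on $\Omega$. They may be dependent along a trajectory. Each finite support $S$ gives an irredundant template $\sum_{a\in S}\alpha_a\varphi_a$ of size $|S|$. Templates also cover forms used in symbolic regression. For example, $\alpha_1\sin(\alpha_2x_1)$ is irredundant of size 2.

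The true system is

$$\dot x_i=F_i(x,\theta_i),\quad i=1,\dots,d,\qquad x(0)=x_0, \tag{2}$$

where each $F_i$ is a template with its own constants $\theta_i$. We write $\theta=(\theta_1,\dots,\theta_d)$, and $I$ for the maximal interval on which the solution $x(t)$ exists in $\Omega$. We call (2) a **$k$-term system** if each $F_i$ is the template of a $k$-element support $S_i$ in a given library.

## 3 Methodology

We first treat exact states and derivatives, then states alone, and finally noisy states. All proofs are in Appendix C.

### 3.1 Identification from One Trajectory

**Theorem 3.1.** *Let $k\ge1$, and let $F_1,\dots,F_d$ be irredundant templates of size at least $k$. Let $\mathcal G$ be a countable collection of templates of size at most $k$. For a.e. $(x_0,\theta)$, the following hold simultaneously for all $i$, all $G\in\mathcal G$ and all $\alpha$.*

*(a) If $G(x(t),\alpha)=\dot x_i(t)$ on some time interval, then $G$ has size $k$ and $G(\cdot,\alpha)=F_i(\cdot,\theta_i)$ on all of $\Omega$.*

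*(b) For a.e. $(t_0,\dots,t_k)\in I^{k+1}$, agreement at these $k+1$ times implies the same conclusion.*

Here is the idea. Fix $\theta_i$. A wrong candidate fits only if the trajectory stays in the hypersurface $G(\cdot,\alpha)=F_i(\cdot,\theta_i)$. Contact of order $k$ with a smooth hypersurface imposes $k+1$ conditions, and the candidate has only $k$ constants with which to meet them. So it fails if the first $k$ derivatives of the other coordinates are generic.

Those derivatives are generic only if the constants of the other equations have independent effects along the trajectory. That is an identifiability statement itself, so the argument looks circular. An induction breaks the circle. If $r$ derivatives can be varied freely, then any $r+1$ independent functions stay independent along the trajectory. Applied to the functions $\partial F_i/\partial\theta_{i,a}$, this frees one more derivative.

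**Corollary 3.2.** *Consider a $k$-term system in a library of $p>k$ functions, with $X_{la}=\varphi_a(x(t_l))$ and $y_l=\dot x_i(t_l)$ for $l=1,\dots,n$. For a.e. $(x_0,\theta)$ and a.e. choice of $n\ge k+1$ times, Problem (1) with $\lambda_2=0$ has the true coefficient vector as its only minimizer. For a.e. choice of $n=k$ times, every $k$-element support fits exactly.*

#### Unequal Sparsities

Let $J\subseteq\{1,\dots,d\}$. Suppose the equations outside $J$ are fixed, say $\dot x_i=f_i(x)$, and put $b=\sum_{i\notin J}f_i\,\partial_i$. The **Lie rank condition** for $J$ says that $b$, the fields $\partial_j$ with $j\in J$, and their iterated Lie brackets span $\mathbb R^d$ at some point of $\Omega$. It excludes conserved quantities that involve none of the variables in $J$. Other conserved quantities are allowed.

**Theorem 3.3.** *Suppose each equation $j\in J$ has at least $k$ library terms, with coefficients $\theta_j$. Let the remaining $f_i$ be fixed analytic functions for which the Lie rank condition holds. Let $\mathcal G$ be as in Theorem 3.1. For a.e. $(x_0,\theta_J)$ and all $G\in\mathcal G$ and $\alpha$:*

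*(a) If $i\notin J$ and $G(x(t),\alpha)=\dot x_i(t)$ on an interval, then $G(\cdot,\alpha)=f_i$ on $\Omega$. For a.e. choice of $k+1$ times, agreement at those times suffices.*

*(b) If $j\in J$ and $G$ has size less than $k$, then $G(x(t),\alpha)$ does not equal $\dot x_j(t)$ on any interval.*

In part (a), the equation being identified need not be generic. Under the Lie rank condition, one generic equation with $k$ terms makes every other equation with at most $k$ terms identifiable.

### 3.2 Identification without Derivatives

Suppose we see only snapshots of the state. They may be far apart, so a wrong system could oscillate between them and still pass through each one. One additional snapshot rules this out.

**Theorem 3.4.** *Let $F_1,\dots,F_d$ be irredundant of size exactly $k\ge1$. Fix countably many candidate systems $\dot x_i=G_i(x,\alpha_i)$, each with template sizes summing to at most $dk$.*

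*(a) For a.e. $(x_0,\theta)$ and a.e. $0<t_1<\dots<t_{k+1}$ in $I$, the following holds. If a solution of a candidate agrees with $x$ at the $k+2$ times $0,t_1,\dots,t_{k+1}$, then its vector field equals the true one on $\Omega$.*

*(b) For a $k$-term system and a.e. $(x_0,\theta)$, every choice of $k$-element supports can match the $k+1$ snapshots at $0,t_1,\dots,t_k$, whenever $t_k$ is small enough.*

### 3.3 The Optimal Noise Tolerance on Short Trajectories

Now we observe a continuous path $\tilde x$ with $\|\tilde x(t)-x(t)\|_\infty\le\sigma$ on $[0,T]$. We use the integral form of the regression [18]. Fix $n\ge k+1$, put $s_l=lT/n$, and for $l=1,\dots,n$ set

$$y_l=\frac nT\big(\tilde x_i(s_l)-\tilde x_i(s_{l-1})\big),\qquad X_{la}=\frac nT\int_{s_{l-1}}^{s_l}\varphi_a(\tilde x(t))\,dt. \tag{3}$$

**Theorem 3.5.** *Consider a $k$-term system in a finite library of $p>k$ functions. For a.e. $(x_0,\theta)$, there are $c,C,T_0>0$ such that the following hold for every $i$ and every $0<T\le T_0$.*

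*(a) If $\sigma\le cT^{k+1}$ and $0\le\lambda_2\le cT^{2k}$, then every minimizer of Problem (1) with data (3) has support exactly $S_i$.*

*(b) For every other $k$-element support $S'$, equation $i$ can be replaced by one supported in $S'$ so that the trajectory moves by at most $CT^{k+1}$ on $[0,T]$.*

*(c) Some unit vector in $\mathbb R^p$ can be added to the coefficients of equation $i$ so that the trajectory moves by at most $CT^p$ on $[0,T]$.*

By (b), once $\sigma\ge CT^{k+1}$, a single observed path is consistent with two different supports. No method can therefore improve the exponent in (a). By (c), accurate estimation of unrestricted coefficients needs $\sigma$ of order at most $T^p$. This gap offers an explanation for the short-trajectory results in [1].

For polynomial libraries we can bound the constants.

**Proposition 3.6.** *In Theorem 3.5, let the library consist of all monomials of degree at most $\Delta$ on $\mathbb R^d$, and let $n=k+1$. Let the entries of $(x_0,\theta)$ be independent, each uniform on an interval of length $\rho$ inside $[-1,1]$. For $0<\delta<1$, with probability at least $1-\delta$, part (a) holds with*

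$$c=T_0=(\delta\rho/p)^{C_0k^3\Delta},$$

*where $C_0$ is an absolute constant.*

So $O(k^4\Delta\log(p/(\delta\rho)))$ accurate bits per observed value suffice.

## 4 Examples

### 4.1 The Dynamical Benchmarks

We take the three sparsity patterns of [1], with generic coefficients.

**MHD model.** There are six variables and two terms per equation. For the pattern printed in [1], the time derivatives of the six squared variables are combinations of five monomials:

$$V_1V_2V_3,\quad V_1B_2B_3,\quad V_2B_1B_2,\quad V_3B_1B_2,\quad V_2B_1B_3.$$

Hence some nonzero diagonal quadratic form $H$ is conserved, whatever the coefficients are. Multiplying $H-H(x_0)$ by the 84 monomials of degree at most 3 gives 84 independent null vectors of the degree-5 design. In particular, the eigenvalue shift $\lambda_{\min}(X^TX)$ used by OKRidge is zero on noiseless data.

Even so, three state–derivative samples, or four snapshots, identify this system among two-term equations in monomials of all degrees. For a finite library the noise tolerance is of order $T^3$.

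**Hopf bifurcation.** Both equations have four terms. Five state–derivative samples or six snapshots suffice. The noise tolerance is of order $T^5$, against at most $T^{21}$ without sparsity.

**Lorenz system.** The sparsities are $(2,3,2)$. Theorem 3.1 identifies the first and third equations. For the second, it shows that no two-term equation fits.

### 4.2 Second-Order Systems

Let $\dot q_i=v_i$ and $\dot v_i=f_i(q)$. Suppose each force has $k$ library terms with its own generic coefficients, and depends on at least one other position. To identify $f_i$, let $J$ consist of the other force equations. Then $b=\sum_l v_l\partial_{q_l}+f_i\partial_{v_i}$, and for $j\ne i$,

$$[\partial_{v_j},b]=\partial_{q_j},\qquad[\partial_{q_j},b]=(\partial_{q_j}f_i)\,\partial_{v_i}.$$

The Lie rank condition holds wherever $v_i\,\partial_{q_j}f_i\ne0$ for some $j\neq i$. By Theorem 3.3, every force is identified.

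### 4.3 Counterexamples

**One extra term can destroy uniqueness.** For any $k\ge1$, consider

$$\dot z=\sum_{j=1}^{k+1}\theta_{0j}w_j,\qquad \dot w_j=\sum_{l=0}^{k-1}\theta_{jl}z^l\quad(j=1,\dots,k+1).$$

The $(k+1)\times k$ matrix $(\theta_{jl})_{j\ge1}$ has a left null vector $\nu$, with $\nu_1\neq0$ for a.e. $\theta$. Since $\nu^Tw$ is conserved, we can eliminate $w_1$. This gives an equation for $\dot z$ on the support $\{1,w_2,\dots,w_{k+1}\}$ with the same trajectory. So Theorem 3.1 fails if the candidate size is raised from $k$ to $k+1$.

**Theorem 3.3(b) cannot be upgraded to uniqueness.** For $z>0$ and $a_1a_2\neq0$, consider

$$\dot s=a_1,\qquad\dot w=a_2z^3,\qquad\dot z=\theta_1z^3+\theta_2sz^3 .$$

The Lie rank condition holds when $J$ is the last equation. The function $Q=z^{-2}$ is quadratic in $t$, so $K=(2Q\ddot Q-\dot Q^2)/4$ is constant. Moreover,

$$\frac{d}{dt}\Big(-\frac{\dot z}{z^2}\Big)=\frac{d^2}{dt^2}\sqrt Q=Kz^3=\frac K{a_2}\dot w .$$

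Every trajectory therefore also satisfies $\dot z=\alpha_1z^2+\alpha_2wz^2$ for suitable constants. The two supports are disjoint.

**Limitations.** Theorem 3.1 excludes a null set, which may contain specially tuned values such as the numerical coefficients used in [1]. It does not cover constants shared between equations. All variables must be observed. Theorem 3.5 concerns bounded noise and short windows. Our results say what an exact solver returns, and do not bound its running time. We report no experiments.

## 5 Conclusion

For analytic systems with equally many generic constants in each equation, the sparsest model that fits one generic trajectory is the true one, even when conservation laws make the design singular. The number of exact observations needed does not depend on the size of the library. For finite libraries and short windows, solving Problem (1) exactly tolerates the largest order of bounded noise that any method can.

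## References

[1] J. Liu, S. Rosen, C. Zhong, C. Rudin. OKRidge: Scalable optimal k-sparse ridge regression. *NeurIPS*, 2023.

[2] S. Brunton, J. Proctor, J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 2016.

[3] D. Bertsimas, W. Gurnee. Learning sparse nonlinear dynamics via mixed-integer optimization. *Nonlinear Dynamics*, 2023.

[4] P. Scholl, A. Bacho, H. Boche, G. Kutyniok. Symbolic recovery of differential equations: The identifiability problem. arXiv:2210.08342.

[5] N. Boullé, D. Halikias, S. E. Otto, A. Townsend. A zero-one law for one-shot system identification. arXiv:2607.15832.

[6] Z. Shumaylov et al. When is a system discoverable from data? Discovery requires chaos. Preprint, 2025.

[7] G. Tran, R. Ward. Exact recovery of chaotic systems from highly corrupted data. *Multiscale Model. Simul.*, 2017.

[8] H. Schaeffer, G. Tran, R. Ward. Extracting sparse high-dimensional dynamics from limited data. *SIAM J. Appl. Math.*, 2018.

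[9] S. Stanhope, J. Rubin, D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM J. Appl. Dyn. Syst.*, 2014.

[10] C. Casolo, S. Becker, N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. Preprint, 2025.

[11] M. Gallo, F. Anselmi, P. Lazzari. The dynamics of discoverability: How trajectories and priors shape equation recovery. arXiv:2607.18490.

[12] Y. Feng, N. M. Mangan, M. Jayadharan. Ill-conditioning in dictionary-based dynamic-equation learning: A systems biology case study. arXiv:2603.11330.

[13] E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[14] D. Donoho, M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ1 minimization. *PNAS*, 2003.

[15] H. J. Sussmann. Single-input observability of continuous-time systems. *Math. Systems Theory*, 1979.

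[16] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 1966.

[17] I. Gustavsson, L. Ljung, T. Söderström. Identification of processes in closed loop: Identifiability and accuracy aspects. *Automatica*, 1977.

[18] H. Schaeffer, S. McCalla. Sparse model selection via integral terms. *Phys. Rev. E*, 2017.

[19] L. Demanet, N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

# Appendix

## A Related Work

**Identifiability from One Trajectory.** The closest results characterize uniqueness among all combinations of the library terms by linear independence along the data [4, 5, 9]. Shumaylov et al. [6] show that suitable chaos gives uniqueness among analytic vector fields, and that first integrals obstruct it. Casolo et al. [10] show that sparse linear systems can fail to be unique among all linear systems. We compare the truth only with equally simple candidates, and this gives uniqueness where those criteria fail. Gallo et al. [11] note that sparsity cannot help at a fixed point, so some initial states must be excluded. Feng et al. [12] document severe ill-conditioning of polynomial libraries.

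**Sparse Recovery.** For a fixed design, independence of every $2k$ columns gives uniqueness [14], and it is standard that $k+1$ generic measurements suffice for one fixed vector. Guarantees for dynamics use ergodicity [7] or many independently initialized bursts [8]. Noise thresholds whose exponent depends on sparsity also arise in super-resolution [19].

**Control Theory.** Sontag [13] bounds the number of generic experiments needed to separate parameters that some experiment can separate. Lemma C.4 is a dimension count of that kind. Our main task is the preceding step, which is to show that one unforced trajectory separates the candidates at all. Generic inputs were used for this purpose by Sussmann [15], and Lemma B.1 is classical [16]. In linear identification, feedback of sufficiently high order is known to substitute for external excitation [17]. Our induction is a nonlinear counterpart, in which the other unknown equations supply the feedback.

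## B Background Concepts

We use the following standard facts.

**(F1)** A nonzero analytic function on a connected open set vanishes only on a null set. In one variable, its zeros are isolated and have finite multiplicity.

**(F2)** The critical values of a smooth map form a null set (Sard). In particular, the smooth image in $\mathbb R^N$ of a manifold of dimension less than $N$ is null. A smooth map that is a submersion almost everywhere pulls null sets back to null sets.

**(F3)** Analytic functions on an interval are linearly independent if and only if their Wronskian is not identically zero.

**(F4)** Solutions of (2) are analytic in $(t,x_0,\theta)$. Suppose two analytic vector fields differ by $O(t^r)$ along a solution $x(t)$ of the first. Then their solutions from $x(0)$ differ by $O(t^{r+1})$, by Grönwall's inequality.

Linearly independent functions have a nonzero evaluation determinant at suitable points. By (F1), the independence in the definition of irredundancy therefore holds for a.e. value of the constants.

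Every exceptional set to which we apply Fubini's theorem is a countable union of projections of locally closed sets. Such sets are $\sigma$-compact, hence measurable.

For a finite word $w$ in the fields $b$ and $\partial_j$, $j\in J$, let $h_w$ be the result of applying these fields successively to $h$. The empty word gives $h$.

**Lemma B.1.** *Suppose these fields and their brackets span $\mathbb R^d$ at $x$. If $h$ is analytic on $\Omega$ and $h_w(x)=0$ for every word $w$, then $h\equiv0$.*

*Proof.* Among these fields and brackets, choose $Y_1,\dots,Y_d$ that form a basis at $x$. Composing their flows for times $s_1,\dots,s_d$ gives an analytic chart near $x$. Every Taylor coefficient of $h$ in this chart is a linear combination of the numbers $h_w(x)$. Thus $h$ vanishes near $x$, and so on $\Omega$. ∎

## C Derivations and Proofs

### C.1 Four Lemmas

In this subsection, $J\subseteq\{1,\dots,d\}$ is fixed. The system is $\dot x_j=F_j(x,\theta_j)$ for $j\in J$ and $\dot x_i=f_i(x)$ for $i\notin J$, and $\theta$ denotes $\theta_J$. Let $L$ be differentiation along this vector field, with $\theta$ held fixed. For $j\in J$, define the matrix

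$$M_j^r(x,\theta)=\Big[L^l\,\frac{\partial F_j}{\partial\theta_{j,a}}\Big]_{0\le l<r,\ a}.$$

Call the system **$r$-free** if every $M_j^r$ has rank $r$ for a.e. $(x,\theta)$. Every system is $0$-free.

Let $\mathcal J_r=\Omega\times\mathbb R^{r|J|}$, with coordinates $x$ and $u_{j,l}$ for $j\in J$ and $0\le l<r$. The variable $u_{j,l}$ stands for the derivative of $x_j$ of order $l+1$. Define

$$\Phi_r(x,\theta)=\big(x,\ (L^lF_j)_{j\in J,\,l<r}\big),\qquad D=b+\sum_{j\in J}u_{j,0}\,\partial_j+\sum_{j\in J,\ l\ge0}u_{j,l+1}\frac{\partial}{\partial u_{j,l}} .$$

The operator $D$ does not involve $\theta$. For a function $h$ of $x$, induction on $l$ shows that $D^lh$ depends only on $x$ and the $u_{j,l'}$ with $l'<l$. It also gives

$$L^lh=(D^lh)\circ\Phi_r\quad(l\le r),\qquad \frac{\partial(D^lh)}{\partial u_{j,l-1}}=\partial_jh\quad(l\ge1). \tag{4}$$

These identities remain valid if $h$ depends on constant parameters.

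**Lemma C.1.** *If every $M_j^r(x,\theta)$ has rank $r$, then the map $\theta\mapsto(L^lF_j)_{j\in J,\,l<r}$ has surjective differential at that point. Hence $\Phi_r$ is a submersion there.*

*Proof.* Put $U_{j,l}=L^lF_j$. By (4), $U_{j,l}$ is the function $D^lF_j(\cdot,\theta_j)$ evaluated at $x$ and the $U_{j',l'}$ with $l'<l$. Differentiate in $\theta$ with $x$ fixed. Since $D$ commutes with $\partial/\partial\theta_{j,a}$,

$$dU_{j,l}=(M_j^r\,d\theta_j)_l+\big(\text{a linear combination of the }dU_{j',l'}\text{ with }l'<l\big).$$

So the differential is an invertible triangular matrix times the block diagonal matrix with blocks $M_j^r$. The latter is surjective. ∎

**Lemma C.2.** *Suppose the system is $r$-free and the Lie rank condition holds.*

*(a) Let $h$ be a template of size $\kappa\le r$. For a.e. $(x_0,\theta)$, every $\alpha$ with $h(x(t),\alpha)=0$ on an interval satisfies $h(\cdot,\alpha)\equiv0$ on $\Omega$.*

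*(b) If $\psi_0,\dots,\psi_r$ are linearly independent analytic functions on $\Omega$, then $\det[L^l\psi_a]_{0\le l,a\le r}\ne0$ for a.e. $(x,\theta)$.*

*Proof. Step 1: null sets in $\mathcal J_r$.* For a word $w$ and $j\in J$, consider the points of $\mathcal J_r\times A$ at which

$$h_w=Dh_w=\dots=D^rh_w=0,\qquad\partial_jh_w\neq0 .$$

By (4), the Jacobian of these $r+1$ equations in the variables $(x_j,u_{j,0},\dots,u_{j,r-1})$ is triangular, with every diagonal entry equal to $\partial_jh_w$. These points therefore form a manifold of dimension $\dim\mathcal J_r+\kappa-(r+1)$, which is less than $\dim\mathcal J_r$. By (F2), its projection $B_{w,j}\subseteq\mathcal J_r$ is null.

*Step 2: the exceptional set.* By (F1), the fields and their brackets span $\mathbb R^d$ at a.e. $x$. Let $E$ consist of the pairs $(x,\theta)$ at which they fail to span, together with all the sets $\Phi_r^{-1}(B_{w,j})$. There are countably many of these sets, and each is null by Lemma C.1 and (F2). So $E$ is null.

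For each $t$, the map $(x_0,\theta)\mapsto(x(t),\theta)$ is a diffeomorphism between open sets. Hence, for a.e. $(x_0,\theta)$, we have $(x(t),\theta)\notin E$ at every rational $t\in I$. Fix such a pair.

*Step 3: conclusion.* Suppose $h(x(t),\alpha)=0$ on an interval. By analyticity this holds on $I$. We claim that every $h_w(\cdot,\alpha)$ vanishes along the trajectory, and we use induction on the length of $w$.

Assume that $h_w$ vanishes along the trajectory, and let $j\in J$. If $\partial_jh_w$ did not vanish along it, then it would be nonzero at some rational time $t$. By (4), we would have $\Phi_r(x(t),\theta)\in B_{w,j}$, contrary to Step 2. So each $\partial_jh_w$ with $j\in J$ vanishes along the trajectory. Then so does $bh_w$, because

$$0=\frac d{dt}h_w(x(t),\alpha)=bh_w+\sum_{j\in J}F_j\,\partial_jh_w .$$

This proves the claim. Lemma B.1 at $x_0$ now gives (a).

For (b), apply (a) to the $r+1$ templates $\psi_a-\sum_{a'\ne a}\alpha_{a'}\psi_{a'}$. Each has size $r$, and none of their members is zero on $\Omega$. So the $\psi_a$ are independent along a.e. trajectory. By (F3), the determinant is nonzero at some point $(x(t),\theta)$. Now apply (F1). ∎

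**Lemma C.3.** *Suppose the system is $r$-free, $j\in J$, and $G$ has size $\kappa<r$. For a.e. $(x_0,\theta)$, no $\alpha$ satisfies $G(x(t),\alpha)=\dot x_j(t)$ on an interval.*

*Proof.* Such an identity extends to $I$. By (4), the pair $(\Phi_r(x_0,\theta),\alpha)$ then solves the $r$ equations $u_{j,l}=D^lG$ for $l<r$. Their Jacobian in $(u_{j,0},\dots,u_{j,r-1})$ is triangular with unit diagonal. So their solutions form a manifold of dimension $\dim\mathcal J_r+\kappa-r$, whose projection to $\mathcal J_r$ is null. Its preimage under $\Phi_r$ is null by Lemma C.1 and (F2). ∎

**Lemma C.4.** *Let $H$ be analytic on $I\times A$, where $A\subseteq\mathbb R^\kappa$ is open and $\kappa\le k$. For a.e. $(t_0,\dots,t_k)\in I^{k+1}$, every $\alpha$ with $H(t_l,\alpha)=0$ for all $l$ satisfies $H(\cdot,\alpha)\equiv0$.*

*Proof.* Suppose $H(\cdot,\alpha)\not\equiv0$ vanishes at each $t_l$. By (F1), there are integers $m_l\ge0$ with

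$$\partial_t^{m_l}H(t_l,\alpha)=0,\qquad\partial_t^{m_l+1}H(t_l,\alpha)\ne0 .$$

For fixed $(m_0,\dots,m_k)$, these conditions define a manifold of dimension $\kappa$ in $I^{k+1}\times A$. Its projection to $I^{k+1}$ is null. Take the union over the countably many choices of the $m_l$. ∎

### C.2 Proof of Theorem 3.1 and Corollary 3.2

For fixed $i$ and $\theta_i$, let $\Sigma(i,\theta_i)$ denote system (2) with $J=\{1,\dots,d\}\setminus\{i\}$ and $f_i=F_i(\cdot,\theta_i)$. Since $F_i$ is irredundant of positive size, it is not identically zero. So $f_i\not\equiv0$ for a.e. $\theta_i$. In that case $\Sigma(i,\theta_i)$ satisfies the Lie rank condition, because $b=f_i\partial_i$ and the fields $\partial_j$ with $j\ne i$ already span $\mathbb R^d$ wherever $f_i\neq0$.

*Step 1: the full system, with $J=\{1,\dots,d\}$, is $k$-free.* It is $0$-free. Suppose it is $r$-free for some $r<k$, and fix $i$. For a.e. $\theta_i$, three things hold:

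- the system $\Sigma(i,\theta_i)$ is $r$-free, by Fubini's theorem;
- it satisfies the Lie rank condition;
- the functions $\partial F_i/\partial\theta_{i,a}(\cdot,\theta_i)$ for $a=1,\dots,r+1$ are linearly independent.

Choose one such $\theta_i$ and apply Lemma C.2(b) to these functions. It shows that an $(r+1)\times(r+1)$ minor of $M_i^{r+1}$ is nonzero somewhere. This minor is analytic in $(x,\theta)$, so it is nonzero almost everywhere. Since $i$ was arbitrary, the full system is $(r+1)$-free.

*Step 2: part (a).* By Step 1, $\Sigma(i,\theta_i)$ is $k$-free for a.e. $\theta_i$. Apply Lemma C.2(a) to it, with the template

$$h(x,\alpha)=G(x,\alpha)-F_i(x,\theta_i),$$

which has size at most $k$. By Fubini's theorem, for a.e. $(x_0,\theta)$, agreement on an interval implies agreement on $\Omega$. Lemma C.3 for the full system excludes sizes below $k$. Take the union of the exceptional sets over all $i$ and $G$.

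*Step 3: part (b).* Apply Lemma C.4 to $H(t,\alpha)=G(x(t),\alpha)-\dot x_i(t)$ for each $i$ and $G$. Then apply part (a). ∎

For Corollary 3.2, the true vector has zero loss. By Theorem 3.1(b), any $k$-sparse vector with zero loss represents the same function on $\Omega$. It is then the same vector, because the library is independent on $\Omega$.

Next, Lemma C.2(b) for $\Sigma(i,\theta_i)$ shows that any $k+1$ library functions are independent along a.e. trajectory. The same is then true of any $k$ of them. Their $k\times k$ evaluation determinant is thus a nonzero analytic function of the sample times. By (F1), every $k$-element support fits a.e. set of $k$ samples. ∎

### C.3 Proof of Theorem 3.3

Here the functions $\partial F_j/\partial\theta_{j,a}$ are library functions, so they do not depend on $\theta$. If the system is $r$-free with $r<k$, then Lemma C.2(b), applied to $r+1$ terms of each equation in $J$, shows that it is $(r+1)$-free. Hence it is $k$-free. Part (a) follows from Lemma C.2(a) with $h=G-f_i$, together with Lemma C.4. Part (b) is Lemma C.3. ∎

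### C.4 Proof of Theorem 3.4

Write $\tau=(t_1,\dots,t_k)$. Let $Z(x_0,\theta,\tau)\in\mathbb R^{dk}$ list the divided differences $x[0,t_1,\dots,t_l]$ for $l=1,\dots,k$. This map extends analytically to coincident times, and at $\tau=0$ its entries are $x^{(l)}(0)/l!$. By Step 1 of Section C.2 and Lemma C.1, the square matrix $\partial Z/\partial\theta$ is invertible at $\tau=0$ for a.e. $(x_0,\theta)$. By (F1), it is then invertible for a.e. $\tau\in I^k$.

*Part (a).* For distinct positive times, the snapshot map

$$\Psi_\tau(x_0,\theta)=(x_0,x(t_1),\dots,x(t_k))$$

differs from $(x_0,Z)$ by an invertible linear map. By Fubini's theorem, for a.e. $\tau$ it is a local diffeomorphism at a.e. point of its domain. It then pulls null sets back to null sets.

Each candidate has its own snapshot map, defined on an open set of dimension at most $d+dk$. Its critical values are null by (F2). So, for a.e. $(x_0,\theta,\tau)$, the observed point $\Psi_\tau(x_0,\theta)$ is a regular value of every candidate's map. Its preimage under each map is then empty or discrete. Only countably many candidate vector fields therefore match the first $k+1$ snapshots.

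Suppose one of them has the same solution as the true system on an interval. Apply Theorem 3.1(a) to all candidate templates of size at most $k$. It shows that none of this candidate's $d$ templates has size below $k$. Their sizes sum to at most $dk$, so each has size exactly $k$. By Theorem 3.1(a) again, this vector field is the true one.

Each remaining match agrees with $x(t)$ at only countably many times, by (F1). Almost every $t_{k+1}$ therefore eliminates all of them. Fubini's theorem gives (a).

*Part (b).* Fix $k$-element supports $S'_1,\dots,S'_d$. As shown in Section C.2, the terms of each $S_i'$ are independent along a.e. trajectory. By (F3) and (F1), their Wronskian at $t=0$ is nonzero for a.e. $(x_0,\theta)$. We can thus choose $\alpha_i$ with

$$\sum_{a\in S_i'}\alpha_{i,a}\varphi_a(x(t))-\dot x_i(t)=O(t^k). \tag{5}$$

By (F4), the candidate's solution agrees with $x$ up to $O(t^{k+1})$. So its divided differences $Z'$ equal $Z$ at $\tau=0$. Its matrices $M_i^k$ equal the invertible Wronskian matrices just used, so $\partial Z'/\partial\alpha$ is invertible by Lemma C.1. The implicit function theorem now solves $Z'=Z$ for all small $\tau$. ∎

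### C.5 Proof of Theorem 3.5

We may assume that all entries of $\theta$ are nonzero. Write $f_i=F_i(\cdot,\theta_i)$, and let $y^\circ,X^\circ$ be the data (3) computed from the exact trajectory.

*Step 1: wrong supports leave a residual.* Let $S'\ne S_i$ have $k$ elements. The $k+1$ functions $\chi=(f_i,(\varphi_a)_{a\in S'})$ are independent on $\Omega$. By Lemma C.2(b) for $\Sigma(i,\theta_i)$, their Wronskian

$$W_{i,S'}(x_0,\theta)=\det[L^l\chi_a]_{0\le l,a\le k}$$

is nonzero for a.e. $(x_0,\theta)$. Fix a point at which this holds for all of the finitely many pairs $(i,S')$.

There are then $\gamma,\Gamma>0$ such that, for every $\xi\in\mathbb R^{k+1}$ and all small $t\ge0$,

$$\xi^T\chi(x(t))=\sum_{r=0}^ka_rt^r+R(t),\qquad\|a\|_2\ge\gamma\|\xi\|_2,\qquad|R(t)|\le\Gamma\|\xi\|_2\,t^{k+1}.$$

Let $P$ be the $n\times(k+1)$ matrix whose $(l,r)$ entry is the average of $s^r$ over $[(l-1)/n,l/n]$. A polynomial with mean zero on each of these intervals has a root inside each. Since $n\ge k+1$, the matrix $P$ has full column rank. Let $\mu>0$ be its smallest singular value.

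For $T\le1$, the vector of window averages of $\xi^T\chi(x(t))$ has norm at least $(\mu\gamma T^k-\sqrt n\,\Gamma T^{k+1})\|\xi\|_2$. Put $c_0=\mu\gamma/2$, take $T_0\le\min\{1,c_0/(\sqrt n\,\Gamma)\}$ small enough for the expansion above to hold, and set $\xi=(1,-\beta_{S'})$. We obtain

$$\|y^\circ-X^\circ\beta\|_2\ge c_0T^k\sqrt{1+\|\beta\|_2^2} \tag{6}$$

for every $\beta$ supported in $S'$. Since $p>k$, every support of size at most $k$ other than $S_i$ is contained in such an $S'$.

*Step 2: the effect of noise.* Let $\Lambda$ be a Lipschitz constant for the library functions, in the sup norm, near the trajectory on $[0,T_0]$. For small $\sigma$ and $k$-sparse $\beta$,

$$\|y-y^\circ\|_2\le2n^{3/2}\sigma/T,\qquad\|(X-X^\circ)\beta\|_2\le\sqrt{nk}\,\Lambda\sigma\|\beta\|_2 .$$

Put $C_1=2n^{3/2}+\sqrt{nk}\,\Lambda$. If $\sigma\le cT^{k+1}$, then noise changes the residual norm by at most $C_1cT^k\sqrt{1+\|\beta\|_2^2}$.

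*Step 3: comparison.* Take $c\le c_0/(2C_1)$. By (6), every feasible $\beta$ whose support differs from $S_i$ has objective value at least $c_0^2T^{2k}/4$. The true vector has zero residual on the exact data, so its objective value is at most

$$(C_1^2c^2+c)(1+\|\theta_i\|_2^2)\,T^{2k}.$$

For small $c$ this is strictly smaller, which proves (a).

For (b), make the replacement (5) in equation $i$ only, and apply (F4). For (c), the requirement $\sum_a\nu_a\varphi_a(x(t))=O(t^{p-1})$ consists of $p-1$ homogeneous linear conditions on $\nu\in\mathbb R^p$. Choose a unit solution and apply (F4). In both cases, decrease $T_0$ if necessary. ∎

### C.6 Proof of Proposition 3.6

Each $W_{i,S'}$ is a nonzero polynomial in $(x_0,\theta)$ with integer coefficients. Applying $L$ raises total degree by at most $\Delta$. So $W_{i,S'}$ has degree at most $N=(k+1)(k+2)\Delta$.

Let $0<\eta\le1$. A univariate polynomial of degree $m$ with leading coefficient $a$ has modulus at least $|a|\eta^m$, unless its argument lies within $\eta$ of a root. For one of our uniform variables, this exception has probability at most $2m\eta/\rho$.

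Apply this to one variable of $W_{i,S'}$, conditionally on the others. Repeat with the leading coefficient, whose degree is at most $N-m$, until a nonzero integer remains. This gives

$$\Pr\big(|W_{i,S'}|<\eta^N\big)\le2N\eta/\rho .$$

Take $\eta=\delta\rho/(2Ndp^k)$, and note that $p$ exceeds each of $d$, $\Delta$ and $k$. By a union bound, with probability at least $1-\delta$, all the Wronskians have modulus at least $(\delta\rho/p)^{O(k^3\Delta)}$.

It remains to bound the constants of Section C.5. While $\|x\|_\infty\le1+1/\Delta$, we have $\|\dot x\|_\infty\le ek$. So the trajectory stays in this box for $t\le1/(3k\Delta)$.

For $l\le k+1$, the polynomial $L^l\chi_a$ has degree at most $(k+2)\Delta$ in $x$. Its coefficients have absolute sum at most $k\,(k(k+2)\Delta)^{k+1}$. It is therefore bounded by $p^{O(k)}$ on the box. This gives

$$\Gamma\le p^{O(k)},\qquad\gamma\ge p^{-O(k^2)}\min_{i,S'}|W_{i,S'}|.$$

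The invertible matrix $P$ has entries in $[0,1]$ with common denominator $(k+1)!\,(k+1)^k$, so $\mu\ge p^{-O(k^2)}$. Finally, $\|\theta_i\|_2^2\le k$, and $\Lambda\le e^2\Delta$ when $\sigma\le1/\Delta$. All the requirements on $c$ and $T_0$ in the proof of part (a) are thus met by $(\delta\rho/p)^{C_0k^3\Delta}$ for a large enough absolute constant $C_0$. ∎
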